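\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
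\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\err}{err}

\title{How Many Perspective Cuts Does a Convex Function\\ on a Simplex Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perspective relaxation is the tightest convex model of the choice between
the origin and a simplex on which a convex cost $f$ is incurred. Solvers often
replace it with finitely many linear inequalities, called perspective cuts.
Comparing relaxations by volume, as Xu and Lee do, we ask what is lost by
keeping only the best $N$ cuts, for the worst convex $f$ on a $d$-simplex. We
prove that the cut-off ratio has order $N^{-2/d}$, with absolute constants, for
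all $d$ and $N$. When $N\to\infty$ subexponentially in $d$, the volume grows by
the factor $(1+o(1))\,d/(2\ln N)$. When $N$ is exponential in $d$, we identify
the limiting factor as the value of a scalar rate--distortion problem. For
instance, for large $d$, the number of cuts needed to guarantee a factor of two
lies between $1.25^d$ and $1.53^d$. The upper bounds use linearization points
chosen without knowledge of $f$. In the worst case, semidefinite extended
formulations of size $N$ improve on $N$ cuts by at most a constant factor.
\end{abstract}

\section{Introduction}

In many MINLO (mixed-integer nonlinear optimization) models, a binary variable
switches a group of $d$ activities on or off, and a convex cost is paid when
they are on. The convex hull of this disjunction is the perspective relaxation
(see \cite{GL10}). Its nonlinear constraint is awkward for general-purpose
solvers. A standard remedy is to replace that constraint with the linear
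\emph{perspective cuts} of \cite{FG06}; see \cite{BGV23} for a computational
study.

Volume was proposed as a way to compare relaxations in \cite{LM94}, and
\cite{LSS22} applied it to the univariate perspective relaxation. Still for
$d=1$, \cite{LSSX23} computed the volume obtained from finitely many
perspective cuts, and optimized the linearization points for power functions.
Xu and Lee compared the perspective and na\"ive relaxations of multivariate
functions, on a simplex in \cite{XL22} and on a box in \cite{XL24}. In
\cite[Sec.~5]{XL22}, they name multivariate piecewise-linear under-estimators
as a further direction, and they expect that other relaxations will call for
stronger assumptions on the function and the simplex.

We ask what can be guaranteed with no further assumption. \emph{By what factor
can the best relaxation with $N$ perspective cuts exceed the perspective
relaxation in volume, for a convex function on a $d$-simplex?} We call the
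worst-case factor $\kappa(d,N)$.

Several known results bear on this question. The Hermite--Hadamard-type
inequality of \cite{WW12} amounts to $\kappa(d,1)=d+1$. For fixed $d$ and
$N\to\infty$, the rate $N^{-2/d}$ is classical in polytopal approximation (see
\cite{Gru93}); it also governs the approximation of the entropy function in
channel quantization \cite{KT19}. The difficulty lies in the dependence on $d$.
Extending \cite{Bar14}, \cite{NNR20} showed that a convex body in $\R^{d+1}$
can be approximated up to a dilation by $1+\epsilon$ with
$e^{O(d)}\epsilon^{-d/2}$ vertices, or by polarity with that many facets. This
gives $\kappa(d,N)\le\exp(O(dN^{-2/d}))$ once $N\ge C^d$ for a large constant
$C$, and so it yields a bounded factor only when $N\ge(cd)^{d/2}$.
Dimension-free approximations by few affine functions exist for suprema of
Gaussian processes \cite{DNOS24,Nad26}, but those approximations are not
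one-sided, and their error is normalized differently.

\medskip
\noindent{\bf Organization and contributions.}
In Section~\ref{sec:vol}, we express $\kappa(d,N)$ through concave functions of
exponential random variables. In Section~\ref{sec:points}, we develop a random
and a deterministic way of placing linearization points, neither of which looks
at $f$. Section~\ref{sec:compare} contains the main results.
\begin{itemize}
\item If $N\to\infty$ and $\ln N=o(d)$, then $\kappa(d,N)\sim d/(2\ln N)$
(Theorem~\ref{thm:sharp}).
\item If $d\to\infty$ and $(\ln N)/d\to R\in(0,\infty)$, then $\kappa(d,N)$
converges, and the limit is given by a variational formula
(Theorem~\ref{thm:rate}).
\item For all $d$ and $N$, $\kappa(d,N)-1$ is within absolute constant factors
of $1/((N+1)^{2/d}-1)$ (Theorem~\ref{thm:uniform}).
\item A lower bound of order $d/\ln N$ holds even for semidefinite extended
formulations of size $N>d$ (Theorem~\ref{thm:lift}).
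\end{itemize}
Section~\ref{sec:conc} lists what remains open.

\medskip
\noindent{\bf Notation.}
Vectors and matrices are in boldface. We put $n:=d+1$ and index the coordinates
of $\R^n$ by $0,\dots,d$. The unit vectors are $\be_j$, and $\one$ is the
all-ones vector. $\AM(\bt)$ and $\GM(\bt)$ are the arithmetic and geometric
means of the coordinates of $\bt$, and $S_k(\bt)$ is the sum of its $k$
smallest coordinates. We write $a_+:=\max\{a,0\}$. Throughout, $X$ is an
exponential random variable with mean $1$, and $\bX\in\R^n$ has independent
coordinates distributed as $X$. Mutual information $I(\cdot\,;\cdot)$ uses
natural logarithms.

\medskip
Let $J:=\conv\{\bv_0,\dots,\bv_d\}\subset\R^d_{\ge0}\setminus\{\zero\}$ be a
$d$-simplex. Let $f$ be continuous and convex on $J$, and let $\mu$ be the
affine function equal to $f$ at the vertices. Write
$\tilde f(\bx,z):=zf(\bx/z)$, and similarly for affine functions, whose
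perspectives are linear. As in \cite{XL22}, the \emph{perspective relaxation}
is
\[
P(f,J):=\cl\{(\bx,y,z):\ \tilde\mu(\bx,z)\ge y\ge\tilde f(\bx,z),\
\bx\in z\cdot J,\ 0<z\le1\}.
\]
A \emph{perspective cut} is an inequality $y\ge\tilde\ell(\bx,z)$, where $\ell$
is affine and $\ell\le f$ on $J$. A point where $\ell=f$ is a
\emph{linearization point} of the cut. A finite nonempty set $L$ of such
functions $\ell$ gives the polytope
\[
P^L(f,J):=\{(\bx,y,z):\ \tilde\mu(\bx,z)\ge y\ge\tilde\ell(\bx,z)
\text{ for }\ell\in L,\ \bx\in z\cdot J,\ 0\le z\le1\}.
\]
Taking the supremum over all non-affine $f$, we define
\[
\kappa(d,N):=\sup_f\ \inf_{|L|\le N}\ \frac{\vol(P^L(f,J))}{\vol(P(f,J))}.
\]
Two comments on this definition:
\begin{itemize}
\item In the terminology of \cite{XL22}, $1-1/\kappa(d,N)$ is the worst-case
\emph{cut-off ratio}: the fraction of $P^L(f,J)$ that lies outside $P(f,J)$.
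\item Other linear inequalities do not help. A polytope with $N$ facets that
contains $P(f,J)$ also contains the pyramid over its own slice at $z=1$. So it
contains $P^L(f,J)$, where $L$ collects the lower bounds on $y$ in that slice.
\end{itemize}

\begin{example}\label{ex:one}
The covariance matrix of the uniform distribution on $J$ is $1/(d+2)$ times
that of the uniform distribution on its vertices. It follows that for a convex
quadratic, one cut at the centroid gives the volume ratio $(d+2)/(d+1)$. In
contrast, let $-f(\bx)$ be the smallest barycentric coordinate of $\bx$. Then
$\mu=0$, and $-f$ has mean $1/n^2$ on $J$ and value $1/n$ at the centroid. So
every single cut gives a ratio of at least $d+1$, although $d+1$ cuts are
exact. For general $N$, we will need different functions.
\end{example}

\section{Volumes of relaxations}\label{sec:vol}

We identify each point of $J$ with its vector of barycentric coordinates in
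$\R^n$, and we extend functions on $J$ to $1$-homogeneous functions on
$\R^n_{\ge0}$. The point $\bX/\one^\top\bX$ is uniform on $J$ and independent
of $\one^\top\bX$. So every measurable $1$-homogeneous $F\ge0$ satisfies
\begin{equation}\label{eq:exp}
\int_JF\,d\bx=\frac{\vol(J)}{n}\,\E F(\bX).
\end{equation}

Let $\cG$ be the set of continuous, concave, $1$-homogeneous functions
$G:\R^n_{\ge0}\to\R_{\ge0}$ that are not identically zero. Such a function is
superadditive, nondecreasing in each coordinate, and positive on $\R^n_{>0}$.
Put
\[
\cA(G):=\{\ba:\ \ba^\top\bt\ge G(\bt)\text{ for all }\bt\ge\zero\}
\subset\R^n_{\ge0},\qquad H_A(\bt):=\min_{\ba\in A}\ba^\top\bt .
\]
For finite nonempty $A\subset\cA(G)$, we have $H_A\in\cG$.

\begin{lemma}\label{lem:reduce}
For every $d$-simplex $J$,
\[
\kappa(d,N)=\sup_{G\in\cG}\ \inf_{A\subset\cA(G),\,|A|\le N}\
\frac{\E H_A(\bX)}{\E G(\bX)}.
\]
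\end{lemma}
\begin{proof}
Both relaxations are pyramids of height $1$. So, as in \cite[Sec.~2]{XL22},
\[
\vol(P(f,J))=\frac1{d+2}\int_J(\mu-f)\,d\bx,\qquad
\vol(P^L(f,J))=\frac1{d+2}\int_J\min_{\ell\in L}(\mu-\ell)\,d\bx .
\]
The function $\mu-f$ extends to some $G\in\cG$, and the functions $\mu-\ell$
correspond exactly to the elements of $\cA(G)$. With \eqref{eq:exp}, this gives
``$\le$''.

Conversely, let $G\in\cG$, let $b_j:=G(\be_j)$, and put
$G_0(\bt):=G(\bt)-\bb^\top\bt\ge0$. If $G_0=0$, then the infimum is $1$.
Otherwise $f:=-G_0$ is convex and not affine, $\mu=0$, and
$\cA(G_0)=\cA(G)-\bb$. Passing from $G$ to $G_0$ subtracts $\one^\top\bb\ge0$
from the numerator and the denominator of a ratio that is at least $1$. This
does not decrease the ratio.
\end{proof}

For $\bs\in\R^n_{>0}$, let $T_{\bs}(\bt):=\ba^\top\bt$, where $\ba$ is the
supergradient of $G$ at $\bs$ of least norm. By homogeneity, $\ba\in\cA(G)$,
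$T_{\bs}(\bs)=G(\bs)$, and $T_{\bs}$ depends only on the ray through $\bs$.
Thus $T_{\bs}$ is a cut with linearization point $\bs/\one^\top\bs$.

The next two facts are known (see \cite{WW12} and \cite{Ber47}); we include
short proofs.

\begin{lemma}\label{lem:basic}
Suppose that $G\in\cG$. Then
\begin{itemize}
\item[(a)] $\E T_{\one}(\bX)=G(\one)\le n\,\E G(\bX)$, and so
$\kappa(d,N)\le d+1$;
\item[(b)] $\E[G(\bX)1_{\mathcal E}]\le\sqrt{2\Prob(\mathcal E)}\;\E G(\bX)$
for every event $\mathcal E$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $G(\bX)\ge G(\one)\min_jX_j$ and $\E\min_jX_j=1/n$.

(b) Marginals of log-concave functions are log-concave \cite{Pre73}, so
$F(s):=\Prob(G(\bX)>s)$ is log-concave. As $F(0)=1$, we get
$F(s+s')\le F(s)F(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$ gives
$\frac12\E[G(\bX)^2]\le(\E G(\bX))^2$. Now apply the Cauchy--Schwarz
inequality.
\end{proof}

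For nonnegative random variables, write $U\preceq V$ if
$\E\min\{U,\tau\}\le\E\min\{V,\tau\}$ for all $\tau>0$. This is the increasing
concave order: it is equivalent to $\E\phi(U)\le\E\phi(V)$ for all continuous,
nondecreasing, concave $\phi$ (see \cite[Sec.~4.A]{SS07}). Suppose that $\bU$
and $\bV$ each have independent coordinates. Replacing one coordinate at a time
shows that
\begin{equation}\label{eq:order}
U_j\preceq V_j\text{ for all }j\quad\Longrightarrow\quad
\E G(\bU)\le\E G(\bV)\text{ for all }G\in\cG .
\end{equation}
Finally, the successive spacings of the ordered coordinates of $\bX$ have means
$\frac1n,\frac1{n-1},\dots$ (see \cite{Ren53}), so
\begin{equation}\label{eq:renyi}
\E S_k(\bX)=\sum_{i=0}^{k-1}\frac{k-i}{n-i}.
\end{equation}

\section{Linearization points on a simplex}\label{sec:points}

We give two constructions. The first is asymptotically optimal as $d\to\infty$
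when $N$ is at most exponential in $d$. The second covers all larger $N$.

\subsection{Random points}

A \emph{predictor} is a pair $(M,X)$ of random variables such that $X$ is
exponential with mean $1$, $\E[X\mid M]=M$, and $I(M;X)<\infty$. Then $M>0$
almost surely. The joint law has a density $e^{\imath(m,x)}$ with respect to
the product of its marginals, and $I(M;X)=\E\,\imath(M,X)$. Let $(\bM,\bX)$
consist of $n$ independent copies $(M_j,X_j)$ of the pair. The next lemma
adapts the random-coding argument of rate--distortion theory (see
\cite[Ch.~10]{CT06}).

\begin{lemma}\label{lem:random}
Suppose that $(M,X)$ is a predictor with $M\preceq CX$. Let $r\ge0$, let
$\mathcal E$ be the event $\sum_j\imath(M_j,X_j)>r$, and suppose that
$\theta:=1-\sqrt{2\Prob(\mathcal E)}>0$. Take cuts at $\one$ and at $N-1$
independent copies of $\bM$. Then for every $G\in\cG$, the expected volume
ratio is at most
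\[
\frac C\theta+n\exp\left(-\theta(N-1)e^{-r}\right).
\]
In particular, this is an upper bound on $\kappa(d,N)$.
\end{lemma}
\begin{proof}
Scale so that $\E G(\bX)=1$. Because $\E[\bX\mid\bM]=\bM$, \eqref{eq:order}
gives
\[
\E T_{\bM}(\bX)=\E T_{\bM}(\bM)=\E G(\bM)\le C .
\]
Let $H\in\cG$ be the minimum of the cuts chosen so far, regarded as fixed. Let
$\bM'$ be a copy of $\bM$ that is independent of $\bX$. Outside $\mathcal E$,
the law of $(\bM,\bX)$ has density at most $e^r$ with respect to that of
$(\bM',\bX)$. So the next cut decreases $\E H(\bX)$, on average, by
\begin{align*}
\E\big(H(\bX)-T_{\bM'}(\bX)\big)_+
&\ge e^{-r}\,\E\big[(H(\bX)-T_{\bM}(\bX))_+1_{\mathcal E^c}\big]\\
&\ge e^{-r}\big(\E[H(\bX)1_{\mathcal E^c}]-C\big)
\ \ge\ e^{-r}\big(\theta\,\E H(\bX)-C\big).
\end{align*}
The last step is Lemma~\ref{lem:basic}(b), applied to $H$. Hence the expected
ratio $\alpha_i$ after $i$ cuts satisfies
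$\alpha_{i+1}-C/\theta\le(1-\theta e^{-r})(\alpha_i-C/\theta)$. By
Lemma~\ref{lem:basic}(a), $\alpha_1\le n$, and the bound follows.
\end{proof}

\begin{remark}
The same recursion, and so the same bound, holds for the greedy rule that
starts at the centroid and always adds a cut that removes the most volume.
\end{remark}

\subsection{A geometric grid and a cubature formula}

Let $w(\bt):=\GM(\bt)/\AM(\bt)\in[0,1]$. On the interior of $J$, we use the
coordinates $\xi_j:=\ln(t_j/t_0)$, $j=1,\dots,d$, which range over $\R^d$. For
$k>0$, put $B(k):=\int_{\R^d}w^{nk}\,d\bxi$.

\begin{lemma}\label{lem:B}
Lebesgue measure on $J$ is proportional to $w^n\,d\bxi$. Moreover,
$(\ln B)'(k)\le-d/(2k)$ for all $k>0$, and $B(1/12)\le91^d$.
\end{lemma}
\begin{proof}
When $\one^\top\bt=1$, we have $dt_1\cdots dt_d=t_0\cdots t_d\,d\bxi$ and
$w^n=n^nt_0\cdots t_d$. This proves the first claim. Binet's formula states
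that $\ln\Gamma(k)=(k-\frac12)\ln k-k+\frac12\ln(2\pi)+\beta(k)$, where $\beta$
is convex and $0<\beta(k)<1/(12k)$. With Dirichlet's integral, it gives
\[
B(k)=\frac{n^{nk}\,\Gamma(k)^n}{\Gamma(nk)}
=\sqrt n\left(\frac{2\pi}{k}\right)^{d/2}e^{\,n\beta(k)-\beta(nk)} .
\]
The last exponent has derivative $n(\beta'(k)-\beta'(nk))\le0$. Also,
$B(1/12)\le\sqrt n\,(24\pi)^{d/2}e^n\le(\sqrt{48\pi}\,e^2)^d\le91^d$.
\end{proof}

Rounding to a geometric grid is a familiar device for multiplicative
approximation (see, e.g., \cite{PY00}). For $v>0$, let $\sigma_h(v)$ be the
midpoint of the interval $[e^{ih},e^{(i+1)h})$, $i\in\mathbb Z$, that contains
$v$. For $G\in\cG$ and $\bt\in\R^n_{>0}$, put
\[
\bs_h(\bt):=t_0\cdot\big(1,\sigma_h(t_1/t_0),\dots,\sigma_h(t_d/t_0)\big),
\qquad \err_h(\bt):=T_{\bs_h(\bt)}(\bt)-G(\bt)\ge0 .
\]
The cut $T_{\bs_h(\bt)}$ is the same throughout each cube of side $h$ of the
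grid in the coordinates $\bxi$. On average, its error is of second order in
$h$, whatever the dimension.

\begin{lemma}\label{lem:round}
Suppose that $0<h\le1$. Then $\E[\err_h(\bX)/w(\bX)]\le h^2\,\E G(\bX)$.
\end{lemma}
\begin{proof}
Let $c:=\cosh^2(h/2)$. We first show that $\sigma_h(V)\preceq cV$ whenever $V$
has finite mean and a nonincreasing density $q$ on $(0,\infty)$. The function
$v\mapsto\int_0^v\sigma_h$ interpolates $v^2/2$ linearly between grid points.
So, for $v$ in a grid interval $[a,b]$,
\[
\int_0^v\sigma_h=\frac{(a+b)v-ab}2\le\frac{(a+b)^2}{4ab}\cdot\frac{v^2}2
=\frac{cv^2}2 .
\]
For $\tau>0$, we have
$\min\{\sigma_h(v),\tau\}-\min\{cv,\tau\}\le(\sigma_h(v)-cv)1_{cv<\tau}$. The
function $q(v)1_{cv<\tau}$ is nonincreasing, so it is a nonnegative mixture of
indicators of intervals with left endpoint $0$. Its integral against
$\sigma_h(v)-cv$ is therefore at most $0$, as required.

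Now let $\bY$ have independent gamma coordinates with shape $1-1/n$ and scale
$1$. Their density is decreasing. Put $\bU:=\bs_h(\bY)$. The vector $\bU$
records $Y_0$ and, for each $j\ge1$, an interval with midpoint $U_j$ that
contains $Y_j$. Hence $\E[\bY\mid\bU]\le\bU$, and so
$\E T_{\bU}(\bY)\le\E G(\bU)$. Conditionally on $Y_0$, the previous paragraph
and \eqref{eq:order} apply, and they give $\E G(\bU)\le c\,\E G(\bY)$. Since
$Y_j$ is stochastically smaller than $X_j$,
\[
\E\err_h(\bY)\le\sinh^2(h/2)\,\E G(\bY)\le\sinh^2(h/2)\,\E G(\bX).
\]
Finally, $\AM(\bX)$ has mean $1$ and is independent of
$\err_h(\bX)/\GM(\bX)$, which is $0$-homogeneous. Thus
\[
\E\frac{\err_h(\bX)}{w(\bX)}=\E\frac{\err_h(\bX)}{\GM(\bX)}
=\Gamma(1-1/n)^n\,\E\err_h(\bY).
\]
By log-convexity, $\Gamma(1-1/n)^n\le\Gamma(1/2)^2=\pi$. Also,
$\pi\sinh^2(h/2)\le h^2$ for $h\le1$.
\end{proof}

The grid is infinite, but the weight $1/w$ lets us coarsen it toward the
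boundary of $J$.

\begin{theorem}\label{thm:grid}
Suppose that $0<h\le1/7$. There is a partition of $J$ into at most $(700/h)^d$
measurable sets $K$, with centroids $\bc_K$, such that every continuous concave
$g\ge0$ on $J$ satisfies
\[
\int_Jg\,d\bx\ \le\ \sum_K\vol(K)\,g(\bc_K)\ \le\ (1+3h^2)\int_Jg\,d\bx .
\]
Consequently, $\kappa(d,N)\le1+3\cdot700^2\,N^{-2/d}$ for $N\ge4900^d$.
\end{theorem}
\begin{proof}
Let $m$ be the least integer with $2^mh>1$. Put
$\Omega_i:=\{8^{-i-1}<w\le8^{-i}\}$ for $0\le i<m$, and
$\Omega_m:=\{w\le8^{-m}\}$. For $i<m$, split $\Omega_i$ along the grid of side
$h_i:=2^ih\le1$. Keep $\Omega_m$ whole, and merge any pieces of measure zero
into it.

The left inequality is Jensen's. For the right one, extend $g\ne0$ to
$G\in\cG$. On a piece $K\subset\Omega_i$ with $i<m$, the function
$g+\err_{h_i}$ coincides with a single affine majorant of $g$. So
$\vol(K)g(\bc_K)\le\int_K(g+\err_{h_i})$. By \eqref{eq:exp} and
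Lemma~\ref{lem:round},
\[
\sum_{i<m}\int_{\Omega_i}\err_{h_i}
\le\sum_{i<m}8^{-i}\int_J\frac{\err_{h_i}}{w}
\le\sum_{i<m}2^{-i}h^2\int_Jg\le2h^2\int_Jg .
\]
By symmetry, $\Omega_m$ has the same centroid as $J$. Independence of $w(\bX)$
and $\AM(\bX)$, together with Jensen's inequality, gives
$\E[w(\bX)^{-n/2}]\le\E[\GM(\bX)^{-n/2}]=\pi^{n/2}$. As $8^{-m}<h^3$, Markov's
inequality gives $\vol(\Omega_m)\le(\pi h^3)^{n/2}\vol(J)$. By
Lemma~\ref{lem:basic}(a), the term for $\Omega_m$ is at most
\[
n(\pi h^3)^{n/2}\int_Jg\le2\pi h^3\int_Jg\le h^2\int_Jg .
\]
This proves the right inequality.

Next, we count the pieces. On a cube of side at most $1$, $w$ varies by a
factor of at most $e^2$. So the cubes that meet $\Omega_i$ lie in
$\{w\ge e^{-2}8^{-i-1}\}$. By Lemma~\ref{lem:B} and $n\le2d$, this set has
$\bxi$-measure at most
\[
(e^28^{i+1})^{n/12}B(1/12)\le(180\cdot2^{i/2})^d .
\]
Dividing by $h_i^d$ and summing, we get at most
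$1+\sum_{i\ge0}(180\cdot2^{-i/2}/h)^d\le(700/h)^d$ pieces.

For the last claim, take $h:=700N^{-1/d}$ and use the cuts at the points
$\bc_K$. Their minimum has integral at most
$\sum_K\int_KT_{\bc_K}=\sum_K\vol(K)g(\bc_K)$.
\end{proof}

\begin{remark}
In \cite[Sec.~4.3]{XL22}, cubature is used to estimate the cut-off ratio of the
na\"ive relaxation. The volume of that relaxation is the integral of the
nonnegative concave function $\tilde\mu(\bx,z)-f(\bx)$ over the $(d+1)$-simplex
$\{(\bx,z):\bx\in z\cdot J,\ 0\le z\le1\}$. So Theorem~\ref{thm:grid}, used in
dimensions $d$ and $d+1$, estimates that ratio to within $3h^2$, with the same
nodes and weights for every $f$.
\end{remark}

\section{Comparing polyhedral and perspective relaxations}\label{sec:compare}

We first determine $\kappa(d,N)$ asymptotically, for subexponential and then
for exponential $N$. After that, we give bounds for all $d$ and $N$, and we
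consider extended formulations.

\subsection{Subexponentially many cuts}

The hard function in this range is the value function of the water-filling
problem (see \cite[Sec.~9.4]{CT06}).

\begin{lemma}\label{lem:water}
Suppose that $N\to\infty$ and $\ln N=o(d)$. Then
$\kappa(d,N)\ge(1-o(1))\,d/(2\ln N)$.
\end{lemma}
\begin{proof}
Let $\alpha:=2\ln N$, and put
\[
W:=\Big\{\ba\ge\zero:\ \sum_j\ln(1+a_j)\ge\alpha\Big\},\qquad
G(\bt):=\inf_{\ba\in W}\ba^\top\bt .
\]
The function $G$ is concave and upper semicontinuous on a polyhedron, and so it
is continuous \cite[Thm.~10.2]{Roc70}. As $G(\one)\ge\alpha$, we have
$G\in\cG$. The set $W$ is closed and convex, and $W+\R^n_{\ge0}=W$. So
$\cA(G)=W$, by separation. For $A\subset W$ with $|A|\le N$,
\[
e^{-\E H_A(\bX)}\le\E e^{-H_A(\bX)}\le\sum_{\ba\in A}\prod_j\frac1{1+a_j}
\le Ne^{-\alpha}.
\]
Hence $\E H_A(\bX)\ge\ln N$.

To bound $\E G(\bX)$, fix $\eta>0$ and let $u:=(1+\eta)\alpha/n$, which tends
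to $0$. Put $a_j:=(u/X_j-1)_+$ and
$Z:=\sum_j\ln(1+a_j)=\sum_j(\ln(u/X_j))_+$. Then
\[
\E Z\ge ne^{-u}\int_0^u\ln(u/x)\,dx=nue^{-u},\qquad
\operatorname{Var}Z\le n\int_0^u\ln^2(u/x)\,dx=2nu .
\]
Since $\alpha\to\infty$, Chebyshev's inequality gives $\Prob(Z<\alpha)\to0$.
When $Z\ge\alpha$, we have $G(\bX)\le\ba^\top\bX=\sum_j(u-X_j)_+$. By
Lemma~\ref{lem:basic}(b),
\[
(1-o(1))\,\E G(\bX)\le\frac{nu^2}2=\frac{2(1+\eta)^2(\ln N)^2}{n}.
\]
Apply Lemma~\ref{lem:reduce}, and let $\eta\to0$.
\end{proof}

For the matching upper bound, we need a predictor that carries little
information.

\begin{lemma}\label{lem:pred}
Fix $\eta\in(0,1/2)$. For all small enough $u>0$, there is a predictor with
\[
M\preceq\frac{1+O(u)}{u}\,X,\qquad
I(M;X)=\Big(\frac12+\eta\Big)u+O(u^2),\qquad \E[\imath(M,X)^2]=O(u),
\]
where the implied constants depend only on $\eta$.
\end{lemma}
\begin{proof}
For $\eta<m<1$, let $q_m$ be the exponential density with mean $m$. For
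$0<m\le\eta$, let $q_m$ be the uniform density on $(m/2,3m/2)$. Then
\[
\psi(x):=e^x\int_0^1q_m(x)\,dm\le\ln(1/\eta)+e^{3\eta/2}\ln3 .
\]
With probability $u$, draw $M$ uniformly from $(0,1)$, and draw $X$ from $q_M$.
Otherwise, set $M:=m_0:=(1-u/2)/(1-u)$, and draw $X$ from the density
$e^{-x}(1-u\psi(x))/(1-u)$. This density is positive for small $u$, and its
mean is $m_0$. So $X$ is exponential, and $\E[X\mid M]=M$. For $\tau<m_0$, we
have $\Prob(M>\tau)=1-u\min\{\tau,1\}\le e^{-u\tau/m_0}$. Hence
$M\preceq(m_0/u)X$.

When $M=m_0$, we have $\imath=\ln(1+\delta(X))$, where
$\delta:=u(1-\psi)/(1-u)=O(u)$ and $\int\delta(x)e^{-x}dx=0$. The conditional
mean of $\imath$ is $\int(1+\delta)\ln(1+\delta)e^{-x}dx=O(u^2)$, and
$\imath^2=O(u^2)$.

When $M=m\in(\eta,1)$, we have $\imath=X-X/m-\ln m$, with conditional mean
$m-1-\ln m$. When $M=m\le\eta$, we have $\imath=X-\ln m$, with conditional mean
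$m-\ln m$. Since $\int_0^1(m-1-\ln m)\,dm=1/2$, the formula for $I(M;X)$
follows. In both of these cases, $|\imath|\le X/m+|\ln m|$ and
$\E[(X/m)^2\mid M=m]\le2$. This gives the bound on the second moment.
\end{proof}

\begin{theorem}\label{thm:sharp}
Suppose that $N\to\infty$ and $\ln N=o(d)$. Then
\[
\kappa(d,N)=(1+o(1))\,\frac{d}{2\ln N}.
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:water}. For the upper bound, fix
$\eta\in(0,1/2)$. Apply Lemma~\ref{lem:random} to the predictor of
Lemma~\ref{lem:pred}, with
\[
u:=\frac{\ln N}{(\frac12+3\eta)n},\qquad r:=\Big(\frac12+2\eta\Big)nu .
\]
Here $u\to0$ and $nu\to\infty$. By Chebyshev's inequality,
$\Prob(\mathcal E)=O(1/(nu))$, so $\theta\to1$. Also,
$(N-1)e^{-r}\ge e^{\eta nu}/2$. Therefore
\[
\kappa(d,N)\le\frac1u\Big(1+o(1)+nu\exp(-\theta e^{\eta nu}/2)\Big)
=\Big(\frac12+3\eta+o(1)\Big)\frac n{\ln N}.
\]
Let $\eta\to0$.
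\end{proof}

\begin{remark}
The points used here are simple to generate. Start with all barycentric weights
equal to $m_0\approx1$. Replace about $2\ln N$ of them, chosen at random, with
independent uniform numbers in $(0,1)$, and normalize.
\end{remark}

\subsection{Exponentially many cuts}

For $R>0$, define
\[
\Phi(R):=\inf\{C:\ \text{some predictor has }I(M;X)\le R
\text{ and }M\preceq CX\}.
\]
This problem involves only two scalar random variables, and it does not depend
on $d$. Let $\mathcal M_R$ be the set of joint laws of predictors with
$I(M;X)\le R$.

\begin{lemma}\label{lem:Phi}
The set $\mathcal M_R$ is convex and weakly compact. The function $\Phi$ is
finite, at least $1$, nonincreasing and convex on $(0,\infty)$, and hence
continuous.
\end{lemma}
\begin{proof}
With the law of $X$ fixed, mutual information is a convex and weakly lower
semicontinuous function of the joint law. The condition $\E[X\mid M]=M$ says
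that $\E[(X-M)\varphi(M)]=0$ for all bounded continuous $\varphi$. This
condition is linear in the law. As $\E M^2\le\E X^2=2$, the laws are tight and
the condition passes to weak limits. This proves the first claim.

Finiteness of $\Phi$ follows from Lemma~\ref{lem:pred}, and $\Phi\ge1$ because
$\E M=1$. Monotonicity is clear. Convexity follows by mixing two predictors,
because $\E\min\{CX,\tau\}$ is concave in $C$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that $d\to\infty$ and $(\ln N)/d\to R\in(0,\infty)$. Then
$\kappa(d,N)\to\Phi(R)$.
\end{theorem}
\begin{proof}
Let $0<R'<R$ and $C>\Phi(R')$. Take a predictor with $I(M;X)\le R'$ and
$M\preceq CX$, and apply Lemma~\ref{lem:random} with $r:=n(R+R')/2$. By the law
of large numbers, $\theta\to1$. Also, $(N-1)e^{-r}$ grows exponentially in $d$.
So $\limsup\kappa(d,N)\le C$. By continuity of $\Phi$, we get
$\limsup\kappa(d,N)\le\Phi(R)$.

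For the lower bound, let $R'>R$ and $0<C<\Phi(R')$. Each law in
$\mathcal M_{R'}$ satisfies $\E\min\{M,\tau\}>\E\min\{CX,\tau\}$ for some
$\tau>0$. This is an open condition, so by compactness finitely many values
$\tau_1,\dots,\tau_m$ suffice. The vectors
$(\E\min\{M,\tau_i\}-\E\min\{CX,\tau_i\})_{i=1}^m$ then form a convex set that
misses the nonpositive orthant. By separation, there are weights
$\omega_i\ge0$, not all zero, such that
\begin{equation}\label{eq:sep}
\sum_i\omega_i\,\E\min\{M,\tau_i\}\ge\sum_i\omega_i\,\E\min\{CX,\tau_i\}
\quad\text{throughout }\mathcal M_{R'}.
\end{equation}
Put $\delta_i:=1-e^{-\tau_i/C}$, $k_i:=\lceil\delta_in\rceil$, and
$G:=\sum_i\omega_iS_{k_i}\in\cG$. By \eqref{eq:renyi},
\begin{equation}\label{eq:limG}
\frac{\E G(\bX)}n\to\sum_i\omega_i\int_0^{\delta_i}\frac{\delta_i-v}{1-v}\,dv
=\sum_i\omega_i\big(\delta_i+(1-\delta_i)\ln(1-\delta_i)\big)=:\Lambda>0 .
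\end{equation}

Let $A\subset\cA(G)$ with $|A|\le N$. Let $\ba^*$ be the first element of $A$,
in a fixed order, that minimizes $\ba^\top\bX$, and put
$\bM:=\E[\bX\mid\ba^*]$. Then
\[
\E H_A(\bX)=\E[\ba^{*\top}\bM]\ge\E G(\bM).
\]
We have $\E[X_j\mid M_j]=M_j$. As in the usual rate--distortion converse, data
processing and the independence of the $X_j$ give
\[
\sum_jI(M_j;X_j)\le\sum_jI(\ba^*;X_j)\le I(\ba^*;\bX)\le\ln N .
\]
So, for large $d$, the uniform mixture $(M,X)$ of the pairs $(M_j,X_j)$ has its
law in $\mathcal M_{R'}$. Using
$S_k(\bt)\ge\sum_j\min\{t_j,\tau\}-(n-k)\tau$ and then \eqref{eq:sep}, we get
\begin{align*}
\frac{\E G(\bM)}n
&\ge\sum_i\omega_i\big(\E\min\{M,\tau_i\}-(1-\delta_i)\tau_i\big)\\
&\ge\sum_i\omega_i\big(\E\min\{CX,\tau_i\}-(1-\delta_i)\tau_i\big)=C\Lambda .
\end{align*}
The equality holds because $\E\min\{CX,\tau_i\}=C\delta_i$ and
$\tau_i=-C\ln(1-\delta_i)$. With \eqref{eq:limG}, this gives
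$\liminf\kappa(d,N)\ge C$. Continuity of $\Phi$ completes the proof.
\end{proof}

As an illustration, we bound the number of cuts needed to bring the cut-off
ratio down to $1/2$.

\begin{cor}\label{cor:two}
For all large $d$, we have
$\kappa(d,\lfloor1.53^d\rfloor)<2<\kappa(d,\lfloor1.25^d\rfloor)$.
\end{cor}
\begin{proof}
Let $U$ be uniform on $(0,1)$, and let $Y$ be an independent gamma variable
with shape $2$. Then $X:=UY$ is exponential. The variable $M:=2U$ satisfies
$\E[X\mid M]=M$ and $\Prob(M>\tau)\le e^{-\tau/2}$. The differential entropies
of $X$ and $Y$ are $1$ and $1+\gamma$, where $\gamma$ is Euler's constant. So
$I(M;X)=1-(1+\gamma)-\E\ln U=1-\gamma$, and $\Phi(1-\gamma)\le2$. Now $\Phi$ is
convex, and $\Phi(R)\to1$ as $R\to\infty$ by Theorems~\ref{thm:grid}
and~\ref{thm:rate}. Since $1-\gamma<\ln1.53$, we get $\Phi(\ln1.53)<2$.

Next, consider any predictor with $M\preceq CX$. The exponential law maximizes
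entropy for a given mean, so $I(M;X)\ge-\E\ln M=\E[M-1-\ln M]$. For every
$m>0$, we have $m-1-\ln m\ge\int_0^1(\tau-m)_+\tau^{-2}d\tau$. Moreover,
\[
\E(\tau-M)_+\ge\E(\tau-CX)_+\ge\frac{\tau^2}{2C}-\frac{\tau^3}{6C^2}.
\]
Hence $I(M;X)\ge\frac1{2C}-\frac1{12C^2}$. For $C=2.01$, this exceeds
$\ln1.25$. So $\Phi(\ln1.25)\ge2.01$.
\end{proof}

\subsection{All dimensions and all numbers of cuts}

For very large $N$, the geometric mean gives a lower bound of the right order.

\begin{lemma}\label{lem:gm}
For all $d,N\ge1$, we have $\kappa(d,N)\ge1+\frac{d}{2(d+2)}N^{-2/d}$.
\end{lemma}
\begin{proof}
Take $G:=\GM$. Every $\ba\in\cA(G)$ is positive, and testing with $t_j=1/a_j$
gives $n\GM(\ba)\ge1$. Hence $G(\bt)/\ba^\top\bt\le w(a_0t_0,\dots,a_dt_d)$.
The right-hand side is a translate of $w$ in the coordinates $\bxi$. So, if
$|A|\le N$, then $v:=G/H_A$ satisfies $\int v^{nk}d\bxi\le NB(k)$ for all
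$k>0$.

Let $k_0:=1+1/n$ and $q:=w^{nk_0}/B(k_0)$. By Lemma~\ref{lem:B}, $q\,d\bxi$ is
the probability measure on $J$ proportional to $G\,d\bx$. Thus
\[
\frac{\E H_A(\bX)}{\E G(\bX)}=\int\frac qv\,d\bxi\ge1-\int q\ln v\,d\bxi .
\]
By Jensen's inequality, $\int q\ln(v^{nk}/q)\,d\bxi\le\ln(NB(k))$. Also,
$\int q\ln q\,d\bxi=k_0(\ln B)'(k_0)-\ln B(k_0)$. With $k:=k_0N^{2/d}$,
Lemma~\ref{lem:B} gives
\[
nk\int q\ln v\,d\bxi\le\ln N+\ln\frac{B(k)}{B(k_0)}+k_0(\ln B)'(k_0)
\le\ln N-\frac d2\ln\frac k{k_0}-\frac d2=-\frac d2 .
\]
Since $nk=(d+2)N^{2/d}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:uniform}
There are absolute constants $c_1,c_2>0$ such that, for all $d,N\ge1$,
\[
\frac{c_1}{(N+1)^{2/d}-1}\ \le\ \kappa(d,N)-1\ \le\ \frac{c_2}{(N+1)^{2/d}-1}.
\]
In particular, the worst-case cut-off ratio $1-1/\kappa(d,N)$ is within
absolute constant factors of $N^{-2/d}$.
\end{theorem}
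\begin{proof}
Let $\nu:=\ln(N+1)/d$ and $\Psi:=(\kappa(d,N)-1)(e^{2\nu}-1)$. We must bound
$\Psi$ above and below. Note that $\kappa$ is nonincreasing in $N$. There is an
absolute constant $K\ge1$ such that
\begin{equation}\label{eq:mid}
\frac d{4\ln N}\le\kappa(d,N)\le\frac d{\ln N}
\qquad\text{whenever }K\le\ln N\le d/K,
\end{equation}
because counterexamples for $K=1,2,\dots$ would contradict
Theorem~\ref{thm:sharp}.

For the upper bound, we claim that $\kappa(d,N)=O(1+1/\nu)$. If $\ln N<K$ or
$d<2K^2$, this follows from $\kappa\le d+1$. Otherwise, apply \eqref{eq:mid} to
$\min\{N,\lfloor e^{d/K}\rfloor\}$, noting that
$\ln\lfloor e^{d/K}\rfloor\ge d/(2K)\ge K$. The claim gives $\Psi=O(1)$ for
$N<4900^d$. Theorem~\ref{thm:grid} gives $\Psi=O(1)$ for all other $N$.

For the lower bound, Lemma~\ref{lem:gm} gives $\Psi\ge(1-e^{-2\nu})/6$. So we
may assume that $\nu$ is below a small absolute constant. Let
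$N':=\max\{N,\lceil e^K\rceil\}$. Then $K\le\ln N'\le2(K+1)\nu d\le d/K$. By
\eqref{eq:mid}, $\kappa(d,N)\ge\kappa(d,N')\ge1/(8(K+1)\nu)$. Hence
$\Psi\ge1/(4(K+1))-2\nu$, which is bounded away from $0$.

The two inequalities show that $(\kappa-1)/\kappa$ has order $(N+1)^{-2/d}$,
which is within a factor of $4$ of $N^{-2/d}$.
\end{proof}

\subsection{Extended conic formulations}

The functions $S_k$ and $\GM$ have compact conic descriptions with auxiliary
variables. So it is natural to ask whether such variables always help. We say
that $Q\subset\R^{d+2}$ has a \emph{formulation of size $N$} if
\[
Q=\{\bp:\ \mathbf F(\bp,\bw)\text{ is positive semidefinite for some }
\bw\in\R^N\},
\]
where $\mathbf F$ is an affine map into the symmetric $N\times N$ matrices.
Linear and second-order-cone formulations are special cases.

\cite{LRT14} proved lower bounds of this kind for projections of polytopes, in
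Banach--Mazur distance. Our proof counts formulations, an idea used in
\cite{Rot13,BDP15}, and combines the count with the Occam's-razor argument of
\cite{BEHW87}.

\begin{lemma}\label{lem:count}
Suppose that $N\ge n$, and fix at most $2^n$ points in $\R^{d+2}$. The sets
with a formulation of size $N$ pick out at most $2^{O(N^8)}$ different subsets
of these points.
\end{lemma}
\begin{proof}
We use two facts about $s$ real polynomials of degree at most $\delta$, where
$\delta\ge2$.
\begin{itemize}
\item A formula in these polynomials with $k$ existentially quantified
variables and $D$ free variables is equivalent to a quantifier-free formula in
$(s\delta)^{O(kD)}$ polynomials of degree $\delta^{O(k)}$
\cite[Thm.~14.16]{BPR06}.
\item If the polynomials have $D$ variables, then they realize at most
$(O(s\delta))^D$ sign vectors \cite{PR93}.
\end{itemize}
The map $\mathbf F$ has $D=O(N^3)$ coefficients. A fixed point $\bp$ lies in
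$Q$ exactly when $\|\mathbf F(\bp,\bw)-\mathbf B\mathbf B^\top\|^2=0$
(Frobenius norm) for some $\bw$ and some $N\times N$ matrix $\mathbf B$. This
is one equation of degree $4$, with at most $2N^2$ quantified variables. So the
membership of all the points is determined by the signs of $2^{O(N^5)}$
polynomials of degree $2^{O(N^2)}$ in the coefficients of $\mathbf F$. These
polynomials realize $2^{O(N^8)}$ sign vectors.
\end{proof}

\begin{theorem}\label{thm:lift}
There is an absolute constant $c>0$ with the following property. For every
$d$-simplex $J$ and every $N>d$, there is a non-affine, piecewise-linear,
convex $f$ on $J$ such that every $Q\supseteq P(f,J)$ with a formulation of
size $N$ satisfies
\[
\vol(Q)\ge c\,\frac d{\ln N}\,\vol(P(f,J)).
\]
\end{theorem}
\begin{proof}
For nonzero $\bb\in\{0,1\}^n$, write $|\bb|:=\one^\top\bb$ and
\[
\bp_{\bb}:=\Big(\frac1{|\bb|}\sum_jb_j\bv_j,\ -\frac1{|\bb|},\ 1\Big).
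\]
Put $\mathcal T(Q):=\{\bb\ne\zero:\bp_{\bb}\in Q\}$. By Lemma~\ref{lem:count},
there are at most $2^{m-2}$ sets $\mathcal T(Q)$, for some integer $m=O(N^8)$.
Let $k:=\lceil8\ln(32m)\rceil=O(\ln N)$. If $k>n/2$, then $d/\ln N=O(1)$, and
the claim is trivial for small $c$. So assume that $k\le n/2$.

Let $\mathcal S$ consist of $m$ independent uniform samples from $\{0,1\}^n$.
By a union bound, with probability at least $3/4$:
\begin{itemize}
\item[(i)] every set $\mathcal T(Q)$ that contains $\mathcal S$ has more than
$2^{n-1}$ elements.
\end{itemize}
Let $\mathcal E$ be the event that some $\bb\in\mathcal S$ has fewer than $k/4$
ones at the positions of the $k$ smallest coordinates of $\bX$, where $\bX$ is
independent of $\mathcal S$. By Hoeffding's inequality,
$\Prob(\mathcal E)\le me^{-k/8}\le1/32$. So, with probability at least $3/4$:
\begin{itemize}
\item[(ii)] $\Prob(\mathcal E\mid\mathcal S)\le1/8$.
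\end{itemize}
Fix $\mathcal S$ satisfying (i) and (ii). By (ii), every $\bb\in\mathcal S$ has
$|\bb|\ge k/4>1$.

For a nonempty set $\mathcal B$ of nonzero $0/1$ vectors, define the
piecewise-linear function
\[
G_{\mathcal B}(\bt):=\max\Big\{\sum_{\bb\in\mathcal B}\alpha_{\bb}:\
\alpha_{\bb}\ge0,\ \sum_{\bb\in\mathcal B}\alpha_{\bb}\bb\le\bt\Big\},
\]
which belongs to $\cG$. Take $f:=-G_{\mathcal S}$ on $J$. It vanishes at the
vertices, so $\mu=0$. Outside $\mathcal E$, adding up the constraints for the
$k$ smallest coordinates gives $G_{\mathcal S}(\bX)\le4S_k(\bX)/k$. By
\eqref{eq:renyi}, $\E S_k(\bX)\le k(k+1)/n$. By (ii) and
Lemma~\ref{lem:basic}(b), $\mathcal E$ accounts for at most half of
$\E G_{\mathcal S}(\bX)$. Hence
\[
\E G_{\mathcal S}(\bX)\le8(k+1)/n .
\]

Now let $Q\supseteq P(f,J)$ have a formulation of size $N$, and put
$\mathcal T:=\mathcal T(Q)$. For $\bb\in\mathcal S$, we have
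$G_{\mathcal S}(\bb)\ge1$, so $\bp_{\bb}\in P(f,J)$. By (i),
$|\mathcal T|>2^{n-1}$. The vector $\bb$ with $b_j:=1_{X_j>\ln2}$ is uniform on
$\{0,1\}^n$, and $\bX\ge(\ln2)\bb$. So
$\E G_{\mathcal T}(\bX)\ge(\ln2)/2$.

The convex set $Q$ contains the points $(\bv_j,0,1)$ and the points
$\bp_{\bb}$, $\bb\in\mathcal T$. Let $\bx\in J$ have barycentric coordinates
$\bt$, and let $(\alpha_{\bb})$ be feasible for $G_{\mathcal T}(\bt)$. Give
$\bp_{\bb}$ the weight $\alpha_{\bb}|\bb|$, and give $(\bv_j,0,1)$ the slack in
the $j$-th constraint. These weights sum to $1$, and so
$(\bx,-\sum_{\bb}\alpha_{\bb},1)\in Q$. Thus $Q$ contains all $(\bx,y,1)$ with
$-G_{\mathcal T}(\bt)\le y\le0$. It also contains the origin, and hence the
pyramid over this set. By \eqref{eq:exp},
\[
\frac{\vol(Q)}{\vol(P(f,J))}\ge
\frac{\E G_{\mathcal T}(\bX)}{\E G_{\mathcal S}(\bX)}
\ge\frac{n\ln2}{16(k+1)}.
\]
As $k=O(\ln N)$, the theorem follows.
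\end{proof}

Theorem~\ref{thm:uniform} gives $\kappa(d,N)=O(1+d/\ln N)$ for $N\ge2$. So, for
$N>d$, the worst-case volume ratio of formulations of size $N$ is at least a
constant times that of $N$ perspective cuts.

\section{Conclusions}\label{sec:conc}

We determined the worst-case trade-off between the number of perspective cuts
and the volume of the resulting relaxation, for continuous convex functions on
a simplex.
\begin{itemize}
\item Polynomially many cuts guarantee only a factor of order $d/\ln d$, and
semidefinite formulations of polynomial size do no better.
\item A small cut-off ratio $\epsilon$ takes $(\Theta(1/\epsilon))^{d/2}$ cuts
in the worst case, with no factor of $d$ in the base.
\item In the settings of Theorems~\ref{thm:sharp} and~\ref{thm:rate}, random
linearization points that ignore $f$ attain the optimal worst-case factor in
expectation, including its leading constant.
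\end{itemize}

Several questions remain. We do not have a closed form for $\Phi$. The
constants that our proof gives in Theorem~\ref{thm:uniform} are poor, and it
would be interesting to know whether the cut-off ratio is always at most
$N^{-2/d}$. The equivalent bound $\kappa(d,N)\le1/(1-N^{-2/d})$ would be
asymptotically tight in the range of Theorem~\ref{thm:sharp}. Our counting
argument is semialgebraic, so Theorem~\ref{thm:lift} does not cover
formulations with exponential cones. Finally, the same question can be asked
for the box domains of \cite{XL24}, where the best upper bound $\mu$ need not
be affine.

\end{document}
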